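# Sharp Limits of Online Exploration for RLHF with Unevenly Covered Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Online reinforcement learning with human feedback (RLHF) learns a KL-regularized policy from adaptively chosen comparisons, and most of its guarantees deteriorate exponentially with the reward range. Li and Yan (2025) removed this dependence in a model without prompts, obtaining regret of order $T^{(\beta+1)/(\beta+2)}$, where $\beta$ is the regularization strength. They asked whether this rate can be improved and what happens when prompts are present. We determine the minimax regret with prompts and general reward classes, up to factors polynomial in the reward range, $\beta$, $1/\beta$ and logarithms. It is an explicit functional of the distribution, across prompts, of the reference policy's coverage coefficient. We prove a lower bound for each such distribution and match it with one algorithm that does not know the distribution. If the coefficient has a bounded $s$-th moment, the optimal exponent of $T$ is $\beta/(\beta+\min\{s,\beta,1\})$ for on-policy comparisons and $\beta/(\beta+\min\{s,\beta/(\beta-1)_+\})$ for arbitrary comparisons. At $s=\beta/(\beta+1)$, the power that appears in Li and Yan's bound, both exponents equal $(\beta+1)/(\beta+2)$.

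## 1 Introduction

RLHF aligns a language model by fitting rewards to pairwise comparisons and maximizing them under a KL penalty towards a reference policy. A comparison between two responses of very different quality reveals which is better, but says little about the size of the gap. The regularized optimum depends on that size. This mismatch is one source of the exponential factors in the $\sqrt T$ regret bounds for optimistic online RLHF (Cen et al., 2025; Xie et al., 2025; Zhang et al., 2025).

Several lines of work sharpen these bounds. Chen et al. (2025b) avoid exponential dependence on the reward range through preference-based exploration with an updated sampler. For unregularized dueling bandits with general reward classes, Zhang et al. (2026) and Ben Yahmed et al. (2026) move the exponential factor into a lower-order term. For the regularized objective, polylogarithmic regret is known when rewards lie in a fixed interval (Zhao et al., 2025; Ji et al., 2026; Wang et al., 2026).

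The closest work is that of Li and Yan (2025), who treat regularization and a large reward range together. In a bandit model without prompts, they prove regret of order $T^{(\beta+1)/(\beta+2)}$ with polynomial dependence on the other parameters. They conjecture that some loss relative to $\sqrt T$ is unavoidable. They leave open the optimal rate, the dependence on the number of actions, and the extension to prompts. Their lower bounds concern particular algorithms.

With prompts, the reference policy may be adequate on most inputs and very poor on a few. Its coverage is known to govern the computational cost of exploration (Foster et al., 2025). Distributional notions of coverage also govern Best-of-$N$ sampling and post-training from outcome rewards (Chen et al., 2025a; Mousavi-Hosseini and Erdogdu, 2026).

We show that the distribution of coverage determines the minimax regret of online RLHF, both when comparisons must come from the deployed policies and when they are arbitrary. As a consequence, Li and Yan's rate is optimal once their measure of misalignment is averaged over prompts. Stronger moment conditions give faster rates, and we identify exactly when the conjectured slowdown occurs. We also show that their update rule can fail for exponentially many rounds under good coverage, so the matching upper bound uses a different scheme.

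## 2 Model set-up

**Preliminaries.** Prompts are drawn from a known distribution $\rho$ on a countable set $\mathcal X$. The action set $\mathcal A$ has at most $A$ elements, and the reference policy $\pi_{\sf ref}$ has full support. Comparisons follow the Bradley–Terry model
$$P^\star(a\succ b\mid x)=\sigma\big(r^\star(x,a)-r^\star(x,b)\big),\qquad \sigma(z)=1/(1+e^{-z}).$$
The learner knows a finite class $\mathcal F\ni r^\star$ of functions $\mathcal X\times\mathcal A\to[0,r_{\max}]$. We write $\ell(r,\mathcal D^{(t)})$ for the log-likelihood of the first $t$ comparisons. Throughout, $A,T\ge2$ and $r_{\max}\ge1$, the letter $c$ denotes positive universal constants, and
$$\iota:=\log(8AT),\qquad L\ge\max\{\log|\mathcal F|,\iota\}.$$

**RL fine-tuning.** For $\beta>0$, let $\pi_r(a|x)\propto\pi_{\sf ref}(a|x)e^{r(x,a)/\beta}$. The policy $\pi^\star=\pi_{r^\star}$ maximizes $J(\pi)=\mathbb E_{x}[\mathbb E_{a\sim\pi}r^\star(x,a)-\beta\,\mathsf{KL}(\pi\|\pi_{\sf ref})]$, and
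$$J(\pi^\star)-J(\pi)=\beta\,\mathbb E_x\,\mathsf{KL}\big(\pi(\cdot|x)\,\|\,\pi^\star(\cdot|x)\big).\tag{2.1}$$

**Online RLHF.** In round $t$ the learner chooses a policy $\pi^{(t)}$, possibly at random. It then receives $x^t\sim\rho$ and observes a comparison of two actions $a_1^t,a_2^t$. The regret is $\mathcal R(T)=\sum_{t\le T}[J(\pi^\star)-J(\pi^{(t)})]$. We consider two protocols.

- *On-policy:* $a_2^t$ is drawn from $\pi^{(t)}$, and $a_1^t$ from $\pi^{(t)}$ or $\pi^{(t-1)}$, with $\pi^{(0)}=\pi^{(1)}$. This covers the sampling rules of Cen et al. and of Li and Yan.
- *Free:* the learner chooses any pair after seeing $x^t$, at no cost in regret.

**Coverage.** The coverage coefficient at prompt $x$ is
$$\kappa(x):=\max_a\frac{\pi^\star(a|x)}{\pi_{\sf ref}(a|x)}\in[1,e^{r_{\max}/\beta}].$$
The maximum is attained at any best action $a^\star$, so $\kappa(x)\le1/\pi_{\sf ref}(a^\star|x)$.

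Li and Yan instead assume that, for all pairs of actions,
$$r^\star(a)-r^\star(b)\ge\log\tau\quad\Longrightarrow\quad\pi_{\sf ref}(b)\le\kappa_0\,\pi_{\sf ref}(a).\tag{2.2}$$
This implies $\kappa\le A\max\{\kappa_0,\tau^{1/\beta}\}$. Indeed, take $b$ with $\pi_{\sf ref}(b)\ge1/A$. If $r^\star(a^\star)-r^\star(b)\ge\log\tau$, then $\pi_{\sf ref}(a^\star)\ge1/(A\kappa_0)$. Otherwise $\kappa\le\tau^{1/\beta}\pi^\star(b)/\pi_{\sf ref}(b)\le A\tau^{1/\beta}$.

## 3 Online exploration with prompts

### 3.1 Limits of the existing approach

Li and Yan compare $a_1^t\sim\pi^{(t-1)}$ with $a_2^t\sim\pi^{(t)}$ and set $\pi^{(t+1)}=\pi_{r^{(t+1)}}$, where
$$r^{(t+1)}\in\arg\max_r\ \ell(r,\mathcal D^{(t)})+\alpha_tJ^\star(r;\pi^{(t)}),\tag{3.1}$$
$$J^\star(r;\pi):=\mathbb E_x\Big[\beta\log\sum_a\pi_{\sf ref}(a|x)e^{r(x,a)/\beta}-\mathbb E_{a\sim\pi}r(x,a)\Big].$$
Without prompts, and under (2.2) with $\tau=O(1)$, their Theorem 1 balances $T/\alpha$ against $(\kappa_0T)^{\beta/(\beta+1)}\alpha^{1/(\beta+1)}$. Up to $\mathsf{poly}(A,r_{\max},\log T)$, the resulting leading term is
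$$\big(\kappa_0^{\beta/(\beta+1)}\,T\big)^{(\beta+1)/(\beta+2)}.\tag{3.2}$$
Regret is an average over prompts, so the natural extension of (3.2) replaces $\kappa_0^{\beta/(\beta+1)}$ by its mean. Two prompts suffice to show that the exponent in this extension cannot be lowered.

**Example 1.** There are two prompts and two actions $a_0,a_1$. On the common prompt, $\pi_{\sf ref}$ is uniform and rewards vanish. The rare prompt has probability $T^{-1/(\beta+2)}/16$, and on it
$$\frac{\pi_{\sf ref}(a_1)}{\pi_{\sf ref}(a_0)}=w:=T^{\frac{\beta+1}{\beta(\beta+2)}},\qquad r^\star(a_0)=r_{\max},\qquad r^\star(a_1)\in\{0,\ r_{\max}-\beta\log w\}.$$
Condition (2.2) holds with $\tau=1$ and $\kappa_0(x)\in\{1,w\}$, and $\mathbb E_x\kappa_0(x)^{\beta/(\beta+1)}\le2$.

**Proposition 1.** *In Example 1, let $r_{\max}\ge\log T+\beta\log(400T)$. Every algorithm, even in the free protocol, has $\mathbb E\mathcal R(T)\ge c\beta T^{(\beta+1)/(\beta+2)}$ under one of the two reward functions.*

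The proof is in Appendix A. On the rare prompt, $\pi^\star(a_1)$ is either nearly $0$ or exactly $1/2$. In both cases $a_1$ is likely to lose every comparison with $a_0$.

The next example shows that (3.1) needs more than good coverage. Li and Yan maximize over all bounded functions. Here we maximize over $\mathcal F$, as is usual when prompts share a model.

**Example 2.** There are two equally likely prompts and three actions $(a_0,a_1,a_2)$. Put $\Delta=r_{\max}/10$, and let $\pi_{\sf ref}\propto(1,1,e^{-2\Delta/\beta})$ on both prompts. Define
$$v^\star=(\Delta,0,\Delta),\qquad v_+=(0,0,10\Delta),\qquad v_-=(0,\Delta,2\Delta).$$
Listing one reward vector per prompt, $\mathcal F$ consists of $r^\star=(v^\star,v^\star)$, $r'=(v_+,v_-)$ and $r''=(v_-,v_+)$. On both prompts $\kappa(x)\le3$.

**Proposition 2.** *In Example 2, let $\beta\le1$, $r_{\max}\ge30$ and $\pi^{(0)}=\pi^{(1)}=\pi_{\sf ref}$. For any positive weights $\alpha_t$, even data-dependent ones, with probability at least $1/16$ the iterates of (3.1) satisfy*
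$$J(\pi^\star)-J(\pi^{(t)})\ge r_{\max}/20\qquad\text{for all }2\le t\le e^{r_{\max}/10}/6.$$

The proof is in Appendix B. An optimistic gain on one prompt pays for a pessimistic choice on the other, so the iterates never return to $a_0$. This is consistent with Li and Yan's theorem, since the pair $(a_2,a_1)$ forces $\kappa_0$ or $\tau$ to be exponentially large.

### 3.2 Our approach: exploration based on estimated coverage

Consider an action that beats the best action with small probability $p$. At a prompt with coverage $k$, it can hold a share of order $kp^{1/\beta}$ of the optimal policy. Poorly covered prompts therefore need more exploration. We use the rate
$$\psi(k,u):=\min\big\{1,\ Au+(k^\beta u)^{1/\max\{1,\beta\}}\big\},$$
where $u$ is a target accuracy. This function is nondecreasing in both arguments, and
$$\psi(zk,u)\le z\psi(k,u),\qquad\psi(k,zu)\le z\psi(k,u)\qquad(z\ge1).\tag{3.3}$$

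To keep $A$ from multiplying the cost of poor coverage, we group actions by reference probability. Let
$$\lambda:=e^{-r_{\max}/\beta}/(AT),\qquad H:=1+\log_2(1/\lambda),\qquad\mathcal A_x:=\{a:\pi_{\sf ref}(a|x)\ge\lambda\}.$$
Split $\mathcal A_x$ into at most $H$ *tiers* according to $\lfloor\log_2(1/\pi_{\sf ref}(a|x))\rfloor$. Only one action per tier will need accurate comparisons with other tiers.

**Algorithm 1 (coverage-based exploration).** In round $t$, form the posterior on $\mathcal F$ with weights proportional to $e^{\ell(r,\mathcal D^{(t-1)})}$. Let $\bar r$ and $\widehat P$ be the posterior means of the reward and of the comparison probabilities. At each prompt $x$, define the following.

1. The *leader* $l(a)$ is the maximizer of $\bar r$ in the tier of $a$. The *anchor* $\hat a$ is the leader with the largest $\bar r$. Ties are broken in a fixed order.
2. With $\hat o(a,b)=\widehat P(a\succ b)/\widehat P(b\succ a)$, set for $a\in\mathcal A_x$
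$$\widehat W(a)=\pi_{\sf ref}(a)\big[\hat o(a,l(a))\,\hat o(l(a),\hat a)\big]^{1/\beta},\qquad\widehat Z=\sum_{a\in\mathcal A_x}\widehat W(a),\qquad\hat\pi_t=\widehat W/\widehat Z.$$
3. Let $\nu_t$ be the equal mixture of the uniform law on $\mathcal A_x$, the uniform law on the leaders, and $\pi_{\sf ref}$ conditioned on $\mathcal A_x$.

In the **free protocol**, deploy $\pi^{(t)}=\hat\pi_t$ and draw both actions independently from $\nu_t(\cdot|x^t)$. Set $q_t\equiv1$.

In the **on-policy protocol**, set
$$u_t=\frac{L}{L+\sum_{i<t}\mathbb E_xq_i(x)},\qquad q_t(x)=\psi(1/\widehat Z,u_t).$$
Draw $\xi_t$ uniformly from $[0,1]$. Let $\pi^{(t)}(\cdot|x)$ be $\nu_t(\cdot|x)$ if $\xi_t\le q_t(x)$, and $\hat\pi_t(\cdot|x)$ otherwise. Draw both actions independently from $\pi^{(t)}(\cdot|x^t)$.

Separating online prediction from the choice of exploration distribution follows Foster and Rakhlin (2020) and Foster et al. (2021a). The link between policy mass and the $1/\beta$-th power of a win probability also underlies Lemma 3 of Li and Yan.

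## 4 Theoretical results

Associate with each protocol an exponent $\theta$ and a baseline cost $M_1$.

| Protocol | $\theta$ | $M_1$ |
|---|---|---|
| on-policy | $1/\max\{1,\beta\}$ | $\min\{T,\sqrt{ATL}\}$ |
| free | $1/(\beta-1)_+$ | $\min\{T,AL\}$ |

When $\theta=\infty$, read $\min\{1,z^\theta\}$ as $\mathbb 1\{z\ge1\}$ and $1/\theta$ as $0$. For a random variable $K\ge1$, define
$$\Phi_K(u):=\mathbb E\min\{1,(K^\beta u)^\theta\},\qquad M_2(K):=\inf_{u>0}\Big\{\frac Lu+T\,\Phi_K(u)\Big\}.$$
Our main result is the following lower bound, proved in Section 5.

**Theorem 1.** *Fix a protocol, $\beta>0$, $L\ge\iota$ and $r_{\max}\ge(1+3\beta)\iota$, and let $K\ge A$ be any random variable. There is a problem $(\rho,\pi_{\sf ref},\mathcal F)$ with at most $A$ actions and $\log|\mathcal F|\le L$ that has the following two properties.*

1. *For every $r^\star\in\mathcal F$ and every $z$, we have $\mathbb P_x(\kappa(x)\ge z)\le\mathbb P(K\ge z)$.*
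2. *Every algorithm satisfies*
$$\max_{r^\star\in\mathcal F}\mathbb E\mathcal R(T)\ge\frac{c\beta}{\iota}\big(M_1+M_2(K)\big).$$

The condition $K\ge A$ ensures that the uniform reference policy is admissible. The required reward range is only logarithmic, so a polynomial factor in $r_{\max}$ cannot absorb the bound. The matching upper bound is proved in Section 6.

**Theorem 2.** *In either protocol and on every instance, Algorithm 1 satisfies*
$$\mathbb E\mathcal R(T)\le\mathsf{poly}(r_{\max},\beta,1/\beta,\iota)\,\big(M_1+M_2(\kappa)\big),$$
*where $\kappa=\kappa(x)$ with $x\sim\rho$. The degree and coefficients of the polynomial are universal.*

Since $M_2$ is monotone under stochastic domination, the two theorems determine the minimax regret for every $K\ge A$. Explicit rates follow from a moment condition.

**Assumption 1.** For some $s>0$ and $\Lambda\ge2A^s$, we have $\mathbb E_x\kappa(x)^s\le\Lambda$.

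**Proposition 3.** *Let $r_{\max}\ge(1+3\beta)\iota$ and $\gamma=\min\{s,\beta\theta\}$. Up to $\mathsf{poly}(r_{\max},\beta,1/\beta,\iota)$ factors, the minimax expected regret under Assumption 1 is*
$$M_1+\min\Big\{T,\ \big(\Lambda^{\gamma/s}T\big)^{\frac{\beta}{\beta+\gamma}}L^{\frac{\gamma}{\beta+\gamma}}\Big\}.$$

The proof is in Appendix D. At $s=\beta/(\beta+1)$, both protocols have $\gamma=s$, and the last expression becomes
$$(\Lambda T)^{(\beta+1)/(\beta+2)}L^{1/(\beta+2)}.$$
This agrees with (3.2) in both $T$ and the misalignment parameter. The hard instances also satisfy (2.2) with $\tau=1$ and $\mathbb E_x\kappa_0(x)^s\le\Lambda$, so that stronger assumption does not improve the rate.

**Remark 1.** A rate slower than $\sqrt T$ is necessary exactly when $\gamma<\beta$. On-policy, this means $s<\beta$ or $\beta>1$. With free comparisons, it means $s<\beta$ or $\beta>2$. This settles Li and Yan's conjecture for each moment class. When $s\le\min\{\beta,1\}$, no change of sampling protocol improves the exponent.

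**Remark 2.** Apart from logarithms, $A$ enters only through $M_1$. It does not multiply the term caused by poor coverage.

**Remark 3.** Theorem 2 also holds for the class of all bounded rewards on a finite prompt set, with a uniform prior and $L=\iota+|\mathcal X|A\log(r_{\max}T)$. See Appendix C.1.

## 5 Proof of Theorem 1

### 5.1 Step 1: a family of hard instances

We combine lopsided comparisons, as in Example 2 of Li and Yan, with the standard device of hiding one change in each of many groups of contexts (Agarwal et al., 2012; Foster et al., 2021b).

Fix integers $n,N,B\ge1$ and reals $w\ge1$ and $\varepsilon,m\in(0,1]$. The actions are $0,1,\dots,B$. One idle prompt has mass $1-m$, zero rewards and a uniform reference policy. The other prompts form $n$ groups of size $N$, and each has mass $\mu=m/(nN)$. On them $\pi_{\sf ref}\propto(1,w,\dots,w)$, and the default reward vector is $(r_{\max},0,\dots,0)$.

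A *cell* is a pair $(x,b)$ with $x$ non-idle and $b\ge1$. In each group at most one cell is *planted*, meaning that its reward is raised to $r_{\max}-\beta\log(w/\varepsilon)$. This defines a class of size $(NB+1)^n$. For all its members, $\kappa=1$ on the idle prompt and $\kappa\le1+Bw$ elsewhere.

We always require
$$\big(B=1\ \text{ or }\ w=\varepsilon=1\big)\qquad\text{and}\qquad\varepsilon_0:=we^{-r_{\max}/\beta}\le\frac{\varepsilon}{400BT}.\tag{5.1}$$
In particular, planted rewards are nonnegative.

Put $p=(\varepsilon/w)^\beta\le1$. Planting a cell affects only comparisons that involve it, and changes their outcome probabilities by at most $p$. For $B=1$ this follows from $\sigma(-z)\le e^{-z}$. For $w=\varepsilon=1$ it holds because $p=1$.

### 5.2 Step 2: bounding the regret on this family

**Lemma 1.** *Under (5.1), the worst-case expected regret on this family is at least*

1. *$c\beta\min\{\varepsilon mT/N,\ nNB/p\}$ in the on-policy protocol;*
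2. *$c\beta\varepsilon mT$ in the free protocol, provided $N=1$ and $16pmT\le nB$.*

*Proof.* Independently in each group, plant nothing with probability $1/2$, and otherwise plant a uniformly random cell. Fix one group and condition on the others. Let $G\ge0$ be this group's contribution to the regret, as given by (2.1). Write $\mathbb P_0$ for the law of the interaction with nothing planted in the group, and $\mathbb P_j$ for the law with cell $j=(x,b)$ planted. Define
$$S_j=\mu\sum_{t\le T}\pi^{(t)}(b|x),\qquad\zeta=\frac{\varepsilon\mu T}{12},$$
and let $U_j$ count the comparisons that involve $j$.

Under $\mathbb P_0$ we have $\pi^\star(b|x)\le\varepsilon_0$. Under $\mathbb P_j$ we have $\pi^\star(b|x)\ge\varepsilon/(1+\varepsilon+B\varepsilon_0)\ge\varepsilon/3$. Now use $\mathsf{KL}(\pi\|\pi^\star)\ge\sum_a(\sqrt{\pi(a)}-\sqrt{\pi^\star(a)})^2$ and $(\sqrt y-\sqrt z)^2\ge y/2-z$. For any set $\mathcal C$ of cells in the group, these give
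$$G\ge\beta\sum_{j\in\mathcal C}\Big(\frac{S_j}2-\varepsilon_0\mu T\Big)\ \text{ under }\mathbb P_0,\qquad G\ge\beta(2\zeta-S_j)\ \text{ under }\mathbb P_j.\tag{5.2}$$

Coupling the two interactions until their first differing outcome gives $\mathsf{TV}(\mathbb P_0,\mathbb P_j)\le p\,\mathbb E_0U_j$. Call $j$ *neglected* if $\mathbb E_0S_j\le\zeta/4$ and $\mathbb E_0U_j\le1/(4p)$. For a neglected cell, Markov's inequality and the coupling give $\mathbb P_j(S_j\ge\zeta)\le1/2$. Hence $\mathbb E_jG\ge\beta\zeta/2$. If at least a quarter of the $NB$ cells are neglected, the prior mean of $G$ is at least $\beta\zeta/16$.

Otherwise, at least a quarter of the cells satisfy $\mathbb E_0S_j\ge\zeta_1$, where $\zeta_1$ depends on the protocol.

- *On-policy.* Each policy supplies at most three draws, so $\mathbb E_0U_j\le3\mathbb E_0S_j$. Every non-neglected cell therefore qualifies with $\zeta_1=\min\{\zeta/4,1/(12p)\}$.
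- *Free.* Here $\sum_j\mathbb E_0U_j\le2mT/n\le B/(8p)$, so at most half of the cells have $\mathbb E_0U_j>1/(4p)$. The other non-neglected cells qualify with $\zeta_1=\zeta/4$.

By (5.1), $\varepsilon_0\mu T\le\min\{\zeta/16,1/400\}\le\zeta_1/4$. Thus (5.2) yields $\mathbb E_0G\ge\beta NB\zeta_1/16$.

In all cases the prior mean of $G$ is at least $c\beta\min\{\zeta,NB\zeta_1\}$. Summing over the groups and using $n\zeta=\varepsilon mT/(12N)$ proves the lemma. ∎

In the free protocol we take $N=1$ and decrease $m$, if necessary, to $nB/(16pT)$. This only improves coverage, and gives the lower bound
$$c\beta\varepsilon\min\{mT,\ nB/p\}.\tag{5.3}$$

### 5.3 Step 3: matching the coverage distribution

Take $n=\lfloor L/\iota\rfloor\ge L/(2\iota)$. All choices below satisfy
$$N\le4T,\qquad B\le A-1,\qquad Bw\le AT^{1/\beta},\qquad\varepsilon\ge1/(8T).$$
Hence $\log|\mathcal F|\le n\iota\le L$. The inequality in (5.1) also holds, because $e^{r_{\max}/\beta}\ge T^{1/\beta}(8AT)^3\ge3200AT^{2+1/\beta}$. It suffices to treat $M_1$ and $M_2$ separately and use the family for the larger one.

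**The term $M_1$.** Take $B=A-1$ and $w=\varepsilon=m=1$, so that $\kappa\le A\le K$. On-policy, choose $N=\lceil T/M_1\rceil$. Then $T/N\ge M_1/2$ and $nNB\ge ATL/(4\iota M_1)\ge M_1/(4\iota)$, so Lemma 1 gives the claim. In the free protocol, (5.3) gives it directly.

**The term $M_2$.** Letting $u\to\infty$ shows that $M_2\le T$. Considering $u<1$ and $u\ge1$ separately shows that $M_2\ge1$. Put $u=2L/M_2$ and $Y=\min\{1,(K^\beta u)^\theta\}$. The definition of $M_2$ gives $\mathbb EY\ge M_2/(2T)$, so
$$\int_{1/(4T)}^1y\,\mathbb P(Y\ge y)\,\frac{dy}y\ge\frac{M_2}{4T}.$$
Consequently, some $y\in[1/(4T),1]$ satisfies
$$ymT\ge\frac{M_2}{4\iota},\qquad\text{where }m:=\mathbb P(Y\ge y).$$

Let $k=\max\{A,(y^{1/\theta}/u)^{1/\beta}\}$, so that $m=\mathbb P(K\ge k)$. Take $B=1$ and $w=k-1\ge k/2$. Then $\kappa\le k$ on a set of mass $m$ and $\kappa=1$ elsewhere, which gives property 1. The remaining parameters depend on $\beta$.

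- If $\beta\ge1$, take $\varepsilon=y/2$ and $N=1$. Then $1/p\ge(k/y)^\beta\ge y^{1/\theta-\beta}/u$. This equals $1/u$ on-policy and $1/(yu)$ in the free protocol.
- If $\beta<1$, take $\varepsilon=1/2$. Then $1/p\ge k^\beta\ge y^{1/\theta}/u$. On-policy this equals $y/u$, and we take $N=\lceil1/y\rceil$. In the free protocol it equals $1/u$.

In each case, Lemma 1 or (5.3) gives regret at least $c\beta\min\{ymT,n/u\}$. Both entries of the minimum are at least $M_2/(4\iota)$. ∎

## 6 Proof of Theorem 2

### 6.1 Step 1: bounding prediction errors

At round $t$ and prompt $x$, define the squared Hellinger error
$$d(a,b)^2=\Big(\sqrt{P^\star(a\succ b)}-\sqrt{\widehat P(a\succ b)}\Big)^2+\Big(\sqrt{P^\star(b\succ a)}-\sqrt{\widehat P(b\succ a)}\Big)^2,$$
and let $e_t(x)=\mathbb E_{a,b\sim\nu_t}d(a,b)^2$. The following bound is standard (see Foster et al., 2021a). A proof is included in Appendix C.1.

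**Lemma 2.** *With probability at least $1-1/T$, we have $\sum_{t\le T}\mathbb E_x[q_t(x)e_t(x)]\le3L$.*

### 6.2 Step 2: bounding policy errors

Fix $t$ and $x$, and omit them from the notation. For $a\in\mathcal A_x$, put
$$W(a)=\pi_{\sf ref}(a)e^{(r^\star(a)-r^\star(\hat a))/\beta},\qquad Z=\sum_{a\in\mathcal A_x}W(a),\qquad\bar Z=\max\{Z,\widehat Z\}.$$
Then $\pi^\circ=W/Z$ is $\pi^\star$ conditioned on $\mathcal A_x$. The discarded mass is at most $A\lambda e^{r_{\max}/\beta}=1/T$, so
$$1/\bar Z\le1/Z=\pi^\circ(\hat a)/\pi_{\sf ref}(\hat a)\le2\kappa.\tag{6.1}$$
The main estimate is the next lemma, proved in Appendix C.2.

**Lemma 3.** *Let $Q=32r_{\max}$ and $\Gamma_1=36Q^3H^2\max\{1,\beta^{-2}\}$. Then*
$$\big\|\sqrt W-\sqrt{\widehat W}\big\|_2^2\le\Gamma_1\bar Z\,\psi(1/\bar Z,e).$$

On $\mathcal A_x$ we have $\pi^\circ\ge\pi^\star\ge\lambda^2\ge e^{-2H}$. Every policy supported there, including $\nu$ and $\hat\pi$, therefore satisfies
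$$\beta\,\mathsf{KL}(\pi\|\pi^\star)\le2\beta H.\tag{6.2}$$

For $\hat\pi$ we use the following inequality of Birgé and Massart (1998):
$$\mathsf{KL}(\hat\pi\|\pi^\circ)\le\Big(2+\log\max_a\frac{\hat\pi(a)}{\pi^\circ(a)}\Big)\big\|\sqrt{\hat\pi}-\sqrt{\pi^\circ}\big\|_2^2.$$
The triangle inequality gives $\|\sqrt{\hat\pi}-\sqrt{\pi^\circ}\|_2\le2\|\sqrt W-\sqrt{\widehat W}\|_2/\sqrt{\bar Z}$. Also, $\mathsf{KL}(\hat\pi\|\pi^\star)\le\mathsf{KL}(\hat\pi\|\pi^\circ)+2/T$. With $\Gamma_2=16\beta H\Gamma_1$, Lemma 3 now yields
$$\beta\,\mathsf{KL}(\hat\pi\|\pi^\star)\le\Gamma_2\,\psi(1/\bar Z,e)+2\beta/T.\tag{6.3}$$

### 6.3 Step 3: summing over rounds

We bound the sum of the conditional expected regrets on the event of Lemma 2. By (6.2), the complementary event contributes at most $2\beta H$ in expectation. The same inequality proves the theorem when $M_1=T$, so assume $M_1<T$. Fix $u>0$.

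**Free protocol.** We have
$$\psi(\kappa,e)\le Ae+e/u+\min\{1,(\kappa^\beta u)^\theta\}.$$
For $\beta\le1$, this follows by considering $\kappa^\beta u<1$ and $\kappa^\beta u\ge1$ separately. For $\beta>1$, apply the weighted AM–GM inequality to
$$(\kappa^\beta e)^{1/\beta}=(e/u)^{1/\beta}\big((\kappa^\beta u)^\theta\big)^{1-1/\beta}.$$
By (3.3), (6.1), (6.3) and Lemma 2, the total is at most $2\Gamma_2[3AL+3L/u+T\Phi_\kappa(u)]+2\beta$. Minimizing over $u$ gives the claim.

**On-policy protocol.** Put $V=L+\sum_{t\le T}\mathbb E_xq_t(x)$. Since $1/u_t\le V/L$, Lemma 2 gives
$$\sum_t\mathbb E_x[q_te_t/u_t]\le3V.\tag{6.4}$$
By (3.3), $\psi(1/\bar Z,e_t)\le\psi(1/\widehat Z,e_t)\le q_t(1+e_t/u_t)$. Averaging over $\xi_t$ and using (6.2)–(6.4), the total is at most $(2\beta H+4\Gamma_2)V+2\beta$.

It remains to bound $V$. We claim that
$$q_t\le48\Gamma_1\psi(\kappa,u_t)+\frac{q_te_t}{6u_t}.\tag{6.5}$$
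This is immediate if $e_t\ge6u_t$, so suppose $e_t<6u_t$.

- If $\widehat Z\ge Z/4$, then $1/\widehat Z\le8\kappa$ by (6.1), and hence $q_t\le8\psi(\kappa,u_t)$.
- If $\widehat Z<Z/4$, then $\|\sqrt W-\sqrt{\widehat W}\|_2^2\ge\bar Z/4$. Lemma 3 then gives $q_t\le1\le4\Gamma_1\psi(2\kappa,6u_t)\le48\Gamma_1\psi(\kappa,u_t)$.

The rounds with $u_t>u$ form an initial segment. By the definition of $u_t$, and since $q_t\le1\le L$, they contribute at most $L/u$ to $\sum_t\mathbb E_xq_t$. Applying (6.5) and (6.4) to the remaining rounds gives
$$V\le L+L/u+48\Gamma_1T\big(Au+\Phi_\kappa(u)\big)+V/2.$$
Take $u=\min\{u',\sqrt{L/(AT)}\}$ and minimize over $u'$. Since $M_1<T$ implies $L\le\sqrt{ATL}=M_1$, we obtain $V=O(\Gamma_1(M_1+M_2(\kappa)))$. Finally, $H=O(\iota+r_{\max}/\beta)$, so all prefactors have the stated form. ∎

## 7 Discussion

Up to polynomial factors in $r_{\max}$, $\beta$, $1/\beta$ and logarithms, the cost of lopsided comparisons in online RLHF is determined by how coverage varies across prompts. Li and Yan's exponent is the exact answer under the prompt-averaged form of their complexity measure. In that regime the obstacle is a small set of poorly covered prompts, and no sampling protocol removes it.

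Several questions remain. We have not optimized the polynomial factors, and our bounds separate as $\beta\to0$. Algorithm 1 maintains a posterior over the whole reward class, so an implementation based on maximum likelihood would be useful. Finally, for language models one would like to replace $A$ in the baseline term by a structural dimension. The lower bound $M_2$ would persist, since its construction uses only two actions.

## Appendix A. Proof of Proposition 1

Example 1 is the family of Section 5.1 with $n=N=B=\varepsilon=1$ and $m=T^{-1/(\beta+2)}/16$. Since $w\le T^{1/\beta}$, condition (5.1) holds. Moreover $p=T^{-(\beta+1)/(\beta+2)}$, so $16pmT=1$. Part 2 of Lemma 1 gives the result. ∎

## Appendix B. Proof of Proposition 2

For a reward vector $v$, let $\tilde v=v-(0,0,2\Delta)$ and $F(v)=\beta\log\sum_ae^{\tilde v(a)/\beta}$. Then $\pi_v\propto e^{\tilde v/\beta}$. Up to a common additive constant, $J^\star(r;\pi)$ is the average over prompts of $F(v)-\mathbb E_\pi v$. We have
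$$\tilde v^\star=(\Delta,0,-\Delta),\qquad\tilde v_+=(0,0,8\Delta),\qquad\tilde v_-=(0,\Delta,0).$$
Since $\beta\le1$ and $\Delta\ge3$, it follows that $\Delta\le F(v^\star)\le2\Delta$, $F(v_+)\ge8\Delta$ and $F(v_-)\ge\Delta$.

Each policy $\pi\in\{\pi_{\sf ref},\pi_{r'},\pi_{r''}\}$ has a prompt where $\pi(a_2)\le e^{-\Delta}\le1/10$. Let $r\in\{r',r''\}$ use $v_+$ on that prompt. Omitting the common constant,
$$J^\star(r;\pi)\ge\tfrac12\big[(8\Delta-\Delta)+(\Delta-2\Delta)\big]=3\Delta>J^\star(r^\star;\pi).$$

Let $\mathcal E_t$ be the event that, in the first $t$ rounds, $a_0$ is never drawn and $a_1$ never beats $a_2$. On $\mathcal E_t$, both $r'$ and $r''$ have likelihood at least that of $r^\star$, because both give $a_2$ an advantage of at least $\Delta$ over $a_1$. By induction, $r^{(2)},\dots,r^{(t+1)}\in\{r',r''\}$ on $\mathcal E_t$.

The three draws from $\pi_{\sf ref}$ each avoid $a_0$ with probability at least $1/2$. A draw from $\pi_{r'}$ or $\pi_{r''}$ equals $a_0$ with probability at most $e^{-\Delta}$. In a comparison, $a_1$ beats $a_2$ with probability at most $e^{-\Delta}$. Thus
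$$\mathbb P(\mathcal E_t)\ge\tfrac18(1-e^{-\Delta})^{3t}\ge\tfrac1{16}\qquad\text{for }t\le e^\Delta/6.$$

Finally, for $\pi\in\{\pi_{r'},\pi_{r''}\}$, the regret at either prompt is at least
$$F(v^\star)-\mathbb E_\pi\tilde v^\star-\beta\log3\ \ge\ \Delta-\Delta e^{-\Delta}-\log3\ \ge\ \Delta/2.\qquad∎$$

## Appendix C. Proof of auxiliary lemmas

### C.1 Proof of Lemma 2

Let $X_t$ be the ratio of the predicted to the true probability of the outcome in round $t$. The posterior predictions telescope, so
$$\prod_{t\le T}X_t=\frac1{|\mathcal F|}\sum_{r\in\mathcal F}e^{\ell(r,\mathcal D^{(T)})-\ell(r^\star,\mathcal D^{(T)})}\ge e^{-L}.$$
Let $h_t$ be the conditional mean of $d(a_1^t,a_2^t)^2$ given the first $t-1$ rounds. Then $h_t\ge\mathbb E_x[q_te_t]$, and the conditional mean of $\sqrt{X_t}$ is $1-h_t/2\le e^{-h_t/2}$. Hence $\prod_t\sqrt{X_t}\,e^{h_t/2}$ has mean at most one. By Markov's inequality it is at most $T$ with probability at least $1-1/T$. On that event, $\sum_th_t\le L+2\log T\le3L$. ∎

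This is the only place where the upper bound uses finiteness of $\mathcal F$. In the setting of Remark 3, the rewards within sup-distance $1/T$ of $r^\star$ have prior mass at least $(r_{\max}T)^{-|\mathcal X|A}$. Their log-likelihoods are within $2$ of that of $r^\star$, so again $\prod_tX_t\ge e^{-L}$.

### C.2 Proof of Lemma 3

Write $D=\|\sqrt W-\sqrt{\widehat W}\|_2^2$. Since $D\le2\bar Z$, we may ignore the truncation at $1$ in $\psi$. Let $d_a=d(a,l(a))$, and let $\delta_l=d(l,\hat a)$ for each leader $l$.

Under $\nu$, each leader has mass at least $1/(3H)$, and each $a\in\mathcal A_x$ has mass at least $\max\{1/A,\pi_{\sf ref}(a)\}/3$. Therefore
$$\sum_ad_a^2\le9AHe,\qquad\sum_a\pi_{\sf ref}(a)d_a^2\le9He,\qquad\sum_l\delta_l^2\le9H^2e.\tag{C.1}$$
If some $d_a^2$ or $\delta_l^2$ exceeds $1/Q$, then $Ae\ge1/(9QH^2)$, and the lemma follows from $D\le2\bar Z$. Assume from now on that none does.

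**Stability of the odds.** Let $(a,b)$ be one of the pairs $(a,l(a))$ or $(l,\hat a)$, so that $\bar r(b)\ge\bar r(a)$. Under the posterior, $r(a)-r(b)+r_{\max}$ is nonnegative with mean at most $r_{\max}$. By Markov's inequality, $r(a)-r(b)<1$ with posterior probability at least $1/(r_{\max}+1)$. Thus
$$\widehat P(b\succ a)\ge\frac{\sigma(-1)}{r_{\max}+1}\ge\frac4Q,\qquad P^\star(b\succ a)\ge\Big(\frac2{\sqrt Q}-\frac1{\sqrt Q}\Big)^2=\frac1Q.$$

Let $o(a,b)=e^{r^\star(a)-r^\star(b)}$ be the true odds. Both $o$ and $\hat o$ are at most $Q$ on these pairs, and
$$\big|\sqrt o-\sqrt{\hat o}\big|=\frac{\Big|\sqrt{P^\star(a\succ b)\widehat P(b\succ a)}-\sqrt{\widehat P(a\succ b)P^\star(b\succ a)}\Big|}{\sqrt{P^\star(b\succ a)\widehat P(b\succ a)}}\le Q\,d(a,b).\tag{C.2}$$
The last step holds because the numerator is the absolute determinant of two unit vectors at distance $d(a,b)$.

Put $g=1/\beta$, $y_a=\sqrt{o(a,l(a))}$ and $z_l=\sqrt{o(l,\hat a)}$, and define $\hat y_a,\hat z_l$ in the same way from $\hat o$. With $l=l(a)$,
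$$D=\sum_a\pi_{\sf ref}(a)\big[(y_az_l)^g-(\hat y_a\hat z_l)^g\big]^2.$$

**Case 1: $\beta\ge1$.** By (C.2), $(y_az_l-\hat y_a\hat z_l)^2\le2Q^3(d_a^2+\delta_l^2)$. Using $|v^g-\hat v^g|\le|v-\hat v|^g$, Jensen's inequality and (C.1), we get
$$D\le(36Q^3H^2e)^{1/\beta}\le\Gamma_1\bar Z\,(\bar Z^{-\beta}e)^{1/\beta}.$$

**Case 2: $\beta<1$.** Let $(y_a^+,z_a^+)$ be whichever of $(y_a,z_l)$ and $(\hat y_a,\hat z_l)$ has the larger first coordinate, and let $y_a^-=\min\{y_a,\hat y_a\}$. Then
$$\big|(y_az_l)^g-(\hat y_a\hat z_l)^g\big|\le|y_a^g-\hat y_a^g|\,(z_a^+)^g+(y_a^-)^g\,|z_l^g-\hat z_l^g|.$$
Hence $D\le2D_1+2D_2$, where $D_1$ and $D_2$ are the $\pi_{\sf ref}$-weighted sums of squares of the two terms.

For $D_1$, the mean value theorem and (C.2) give $|y_a^g-\hat y_a^g|\le gQd_a\max\{1,y_a^+\}^g$. Moreover,
$$\pi_{\sf ref}(a)\max\{1,y_a^+\}^{2g}(z_a^+)^{2g}\le2\bar Z.$$
Indeed, if $y_a^+\ge1$, the left side equals $W(a)$ or $\widehat W(a)$. Otherwise it is at most $2W(l)$ or $2\widehat W(l)$, because $a$ and $l$ share a tier. By (C.1),
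$$D_1\le18g^2Q^2H\,\bar Z\,Ae.$$

For $D_2$, let $\omega_l=\sum_{a:\,l(a)=l}\pi_{\sf ref}(a)(y_a^-)^{2g}$ and $\bar z_l=\max\{z_l,\hat z_l\}$. Then $\omega_l^\beta\le Q$ and $\omega_l\bar z_l^{2g}\le\bar Z$. The mean value theorem and (C.2) give
$$\omega_l(z_l^g-\hat z_l^g)^2\le g^2Q^2\delta_l^2\,\omega_l^\beta\big(\omega_l\bar z_l^{2g}\big)^{1-\beta}\le g^2Q^3\delta_l^2\,\bar Z^{1-\beta}.$$
Summing over leaders yields $D_2\le9g^2Q^3H^2\bar Z^{1-\beta}e$. Altogether, $D\le\Gamma_1\bar Z(Ae+\bar Z^{-\beta}e)$. ∎

## Appendix D. Proof of Proposition 3

Let $M=(\Lambda^{\gamma/s}T)^{\beta/(\beta+\gamma)}L^{\gamma/(\beta+\gamma)}$ and $v=L/M$, so that $T\Lambda^{\gamma/s}v^{\gamma/\beta}=M$.

For the upper bound, $\gamma/\beta\le\theta$ implies $\min\{1,z^\theta\}\le z^{\gamma/\beta}$. Since $\gamma\le s$, Jensen's inequality gives $\Phi_\kappa(v)\le\Lambda^{\gamma/s}v^{\gamma/\beta}$. Thus $M_2(\kappa)\le\min\{T,2M\}$, and Theorem 2 applies.

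For the lower bound, monotonicity of $\Phi_K$ gives $M_2(K)\ge\min\{L/v,T\Phi_K(v)\}$. Put $k_0=(\Lambda/2)^{1/s}\ge A$.

- If $\gamma<s$, then $\gamma=\beta\theta$. Take $K\equiv k_0$, so that $\Phi_K(v)=\min\{1,k_0^\gamma v^{\gamma/\beta}\}$.
- If $\gamma=s$, put $k=\max\{k_0,v^{-1/\beta}\}$. Let $K=k$ with probability $(k_0/k)^s$, and $K=A$ otherwise. Then $\Phi_K(v)\ge(k_0/k)^s=\min\{1,k_0^sv^{s/\beta}\}$.

In both cases $\mathbb EK^s\le\Lambda$ and $T\Phi_K(v)\ge\min\{T,M/2\}$. Theorem 1 completes the proof. ∎

In the families of Section 5, all ratios of reference probabilities are at most $w$ on non-idle prompts and equal to $1$ on the idle prompt. So (2.2) holds with $\tau=1$ and a parameter $\kappa_0(x)$ that is also stochastically dominated by $K$, as claimed after Proposition 3.
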